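# Load Complexity of Out-of-Core Gradient Descent on Heterogeneous Shards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A training set that does not fit in memory is read shard by shard through a buffer. We determine how many shard loads plain gradient descent needs when the loader may choose the reading order, the mixing of resident shards and the number of repeated steps. For $M$ heterogeneous shards with Lipschitz Hessians, the answer is $\tilde\Theta(\sqrt M\,\varepsilon^{-1/4})$ for strongly convex objectives, $\Theta(\sqrt M\,\varepsilon^{-3/2})$ for general convex objectives and $\Theta(\sqrt M\,\varepsilon^{-5/2})$ for non-convex objectives. In the first and last cases, the best earlier exponents we know of are $1/2$ and $3$. The upper bounds keep one shard in memory. The lower bounds hold for every adaptive loader, even one that keeps half of the data in memory.

## 1 Introduction

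Large training sets are stored in shards, and only a few shards fit in memory at once. With $M\ge 2$ shards, the training problem is

$$\min_{x\in\mathbb R^d}\Big\{F(x):=\frac1M\sum_{m=1}^M F_m(x)\Big\},\tag{1}$$

where $F_m$ is the average loss on shard $m$. Shards are often grouped by source, date or label, so the $F_m$ can be very different.

Data loaders have three common remedies, none of which changes the optimizer. They randomize the shard order, they mix several shards in a shuffle buffer (Xu et al., 2022), and they reuse data already in memory (Choi et al., 2019).

**Motivation.** Existing theory analyzes particular loaders. It leaves open how well the best loader can do, and how much a larger buffer is worth. The same question arises in continual learning, where shards are tasks and the buffer is a replay memory.

**Our focus: the number of loads.** A *run* with buffer size $c$ is a finite sequence of steps

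$$x_{t+1}=x_t-\eta_t\sum_{m\in\mathcal B_t}w_{t,m}\nabla F_m(x_t),\qquad |\mathcal B_t|\le c,\quad 0<\eta_t\le 1/L.\tag{2}$$

Here $\mathcal B_t$ is the set of resident shards, $w_t$ is a probability vector on $\mathcal B_t$, and $L$ is the smoothness constant. The output $\hat x$ is any convex combination of the iterates. The cost is the number of loads $S=\sum_t|\mathcal B_t\setminus\mathcal B_{t-1}|$, with $\mathcal B_{-1}=\emptyset$. Steps are free, and all choices may be random and adaptive.

We call $\hat x$ *$\varepsilon$-accurate* if $F(\hat x)-F^*\le\varepsilon$ in the convex cases, and if $\|\nabla F(\hat x)\|^2\le\varepsilon^2$ in the non-convex case.

**Update rule of Shuttle.** We start from an idea in the analysis of Sequential Split Learning (SSL) by Li and Lyu (2023). When a model visits $M$ clients in random order and takes $K$ local steps at each, its squared drift is $M$ times smaller than under a worst-case order, whatever $K$ is. We treat shards as clients and follow each forward pass with a backward pass.

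> **Algorithm 1: Shuttle** (buffer size $c=1$)
>
> For each of $R$ rounds:
> 1. Take a uniformly random permutation $\pi$ of the shards. Keep the same $\pi$ for all rounds in the strongly convex case. Draw a new one each round in the non-convex case.
> 2. For $m=\pi_1,\dots,\pi_M,\pi_M,\dots,\pi_1$, load shard $m$ and take $K$ steps $x\leftarrow x-\eta\nabla F_m(x)$.
>
> **Output.** Strongly convex case: the average of the $2MK$ points at which the last round evaluates gradients. Non-convex case: the starting point of a uniformly random round.

## 2 Contributions

**Brief literature review.** For strongly convex objectives, the guarantees for block shuffling with a buffer decay like $1/S$ (Xu et al., 2022; Livne et al., 2023). Random Reshuffling and SSL give $M/S^2$ (Mishchenko et al., 2020; Li and Lyu, 2023). This is tight for random orders with a constant learning rate (Cha et al., 2023; Li and Lyu, 2025).

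Regular Hessians improve the dependence on $M$ (HaoChen and Sra, 2019; Li, 2026). So does FlipFlop, which reverses every second epoch and was analyzed for quadratics (Rajput et al., 2022). These methods take one step per component, and all their bounds contain a $1/S^2$ term.

**Challenges.** There are two.

*Keeping the benefit of a random order (vs SSL).* Forward-backward ordering is the second-order splitting of Strang (1968), so an exponent of $1/4$ can be anticipated. The usual splitting estimate, however, costs $M\varepsilon^{-1/4}$ loads. To obtain $\sqrt M$, the drift bound of SSL must be extended to products of Hessian sums and gradient sums that share one permutation.

*Ruling out every loader (vs Random Reshuffling).* A loader need not work in epochs. It may know the objective, favor some shards, take unequal steps and mix half of the data in one step.

**Contributions.**

- We prove dimension-free guarantees for Shuttle that improve the exponent of $1/\varepsilon$ from $1/2$ to $1/4$ (strongly convex) and from $3$ to $5/2$ (non-convex), in Section 3.2.
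- We prove matching lower bounds for all runs (2) with $c\le M/2$, in Section 3.3.
- We show that Lipschitz Hessians do not improve the exponent in the general convex case. The same argument gives the optimal rates without Lipschitz Hessians.

## 3 Convergence theory

The three cases are those in which every $F_m$ is $\mu$-strongly convex, convex, or possibly non-convex. We write $\kappa=L/\mu$. In the convex cases, $x^*$ is a minimizer and $\|x_0-x^*\|\le D$. In the non-convex case, $F(x_0)-\inf F\le\Delta$.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** Every $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2 (Lipschitz Hessians).** Every $\nabla^2F_m$ is $H$-Lipschitz in operator norm. We write $H=\infty$ when this assumption is dropped.

**Assumption 3 (Heterogeneity).** For some $\zeta>0$,
$$\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\zeta^2.$$
This is required only at $x=x^*$ in the convex cases, and at every $x$ in the non-convex case.

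Put $\hat H:=H+L^2/\zeta$. The two summands have the same natural scale. For the logistic loss with features of norm $a$, the standard bounds on $\zeta$, $L$ and $H$ are of order $a$, $a^2$ and $a^3$.

### 3.2 Convergence analysis of Shuttle

**Theorem 1.** *Let Assumptions 1–3 hold, and let $P:=2MK\eta$ be the effective learning rate. For an absolute constant $C$, Shuttle satisfies the following.*

- ***Strongly convex:*** *if $R\ge2$ and $P\le\frac{\mu}{16(L^2+\kappa H\zeta)}$, then*
$$\mathbb E F(\hat x)-F^*\le L\Big(D+\frac\zeta L\Big)^2e^{-\mu PR}+\frac C\mu\Big(\frac{\hat H^2\zeta^4P^4}{M^2}+\frac{L^2\zeta^2P^2}{M^2K^2}\Big).$$
- ***Non-convex:*** *if $P\le\frac1{12L}$, then*
$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac{2\Delta}{PR}+C\Big(\frac{\hat H^2\zeta^4P^4}{M^2}+\frac{L^2\zeta^2P^2}{M^2K^2}+\frac{L^5\zeta^2P^5}{M}\Big).$$

Each round makes at most $2M$ loads. Tuning $P$ and taking $K=\lceil1/(LP)\rceil$ gives the following.

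**Corollary 1.** *Shuttle is $\varepsilon$-accurate in expectation after the following numbers of loads.*

- ***Strongly convex:***
$$\tilde O\Big(\frac{\zeta\sqrt{M\hat H}}{\mu^{5/4}\varepsilon^{1/4}}+M\kappa\Big(\kappa+\frac{H\zeta}{\mu^2}\Big)\Big).$$
- ***Non-convex:***
$$O\Big(\frac{\zeta\sqrt{M\hat H}\,\Delta}{\varepsilon^{5/2}}+\frac{M^{4/5}\zeta^{2/5}L\Delta}{\varepsilon^{12/5}}+\frac{ML\Delta}{\varepsilon^2}+M\Big).$$

*Here $O$ hides absolute constants, and $\tilde O$ also hides one logarithm.*

**Convergence rate.** The first term dominates for small $\varepsilon$. In the strongly convex case the error is $\tilde O(M^2/S^4)$. Up to logarithms, the number of passes needed to enter this regime depends on neither $M$ nor $d$.

**Effect of local steps.** With $K=1$, the term in $P^2/K^2$ limits the strongly convex bound to $1/S^2$. Repeated steps remove this term and cost no loads.

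They also absorb sampling noise in that case. With conditionally unbiased gradients of variance at most $\sigma^2$, contraction keeps the iterates within mean squared distance $\eta\sigma^2/\mu$ of the noiseless ones. The resulting extra error is $O(L\sigma^2P/(\mu MK))$, which vanishes as $K$ grows.

### 3.3 Shuttle vs all other loaders

**Theorem 2.** *Fix $1\le c\le M/2$, positive $L,\zeta,D,\Delta$, and $H\in(0,\infty]$. For every sufficiently small $\varepsilon$ and each case below, there is an instance in dimension $M+1$ that satisfies Assumptions 1–3 and on which every run with an $\varepsilon$-accurate output makes at least the stated number of loads.*

- ***Strongly convex*** *($\kappa\ge80$):*
$$\Omega\Big(\frac{\zeta\sqrt{MH}}{\mu^{5/4}\varepsilon^{1/4}}\Big)\ \text{ if }H<\infty,\qquad \Omega\Big(\frac{\zeta\sqrt{ML}}{\mu\,\varepsilon^{1/2}}\Big)\ \text{ if }H=\infty.$$
- ***General convex:***
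$$\Omega\Big(\frac{\zeta\sqrt{M\min\{L,HD\}}\,D^2}{\varepsilon^{3/2}}\Big).$$
- ***Non-convex:***
$$\Omega\Big(\frac{\zeta\sqrt{MH}\,\Delta}{\varepsilon^{5/2}}\Big)\ \text{ if }H<\infty,\qquad \Omega\Big(\frac{\zeta\sqrt M\,L\Delta}{\varepsilon^3}\Big)\ \text{ if }H=\infty.$$

The theorem concerns individual runs, so it covers randomized loaders and loaders that know the instance. It also covers SGD, since the examples within a shard can be taken identical.

**Convergence results of SSL.** Under Assumptions 1 and 3, with exact gradients and a tuned learning rate, Theorem 1 of Li and Lyu (2023) gives the following errors after $R$ passes in the three cases:

$$\tilde O\Big(\frac{L\zeta^2}{\mu^2MR^2}+\mu D^2e^{-R/(12\kappa)}\Big),\quad O\Big(\Big(\frac{L\zeta^2D^4}{MR^2}\Big)^{1/3}+\frac{LD^2}R\Big),\quad O\Big(\Big(\frac{L^2\zeta^2\Delta^2}{MR^2}\Big)^{1/3}+\frac{L\Delta}R\Big).$$

The first bound requires $R\ge6\kappa$, and the third is on the squared gradient norm. SSL is a run with $c=1$ and $S\le MR$. Together with our results, this gives Table 1.

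**Table 1.** Optimal number of loads for small $\varepsilon$, divided by $\zeta\sqrt M$, for every $1\le c\le M/2$. The last column assumes $H\ge L^2/\zeta$ in rows 1 and 3, and $H\ge L/D$ in row 2. Row 1 is tight up to logarithms, and the others up to constants.

| Case | Without Assumption 2 | With Assumption 2 |
|---|---|---|
| Strongly convex | $\sqrt L\,\mu^{-1}\varepsilon^{-1/2}$ (SSL) | $\sqrt H\,\mu^{-5/4}\varepsilon^{-1/4}$ (**Shuttle**) |
| General convex | $\sqrt L\,D^2\varepsilon^{-3/2}$ (SSL) | $\sqrt L\,D^2\varepsilon^{-3/2}$ (SSL) |
| Non-convex | $L\Delta\,\varepsilon^{-3}$ (SSL) | $\sqrt H\,\Delta\,\varepsilon^{-5/2}$ (**Shuttle**) |

**More smoothness does not beat the exponent $1/4$.** For $H<\infty$, our strongly convex instance does not depend on $\varepsilon$. It is analytic, and each of its derivatives of order at least two is bounded.

**Rewriting the shards does not change the exponents.** Suppose a shard holds $n$ examples and the loader may regroup examples on disk. Apply Theorem 2 to $Mn$ one-example shards with buffer size $cn$. One load brings in at most $n$ examples. The lower bounds therefore hold with $\zeta/\sqrt n$ in place of $\zeta$, where $\zeta$ now measures heterogeneity across examples.

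## 4 Why a large buffer does not help

This section gives only the intuition for Table 1. Measure time by the sum of the learning rates.

Even with half of the data in memory, a quarter of the shards stay absent during any $M/4$ consecutive loads. If shard gradients are nearly orthogonal, the absent shards leave an unbalanced force of order $\zeta/\sqrt M$. Keeping the resulting oscillation within radius $r$ therefore costs about $\zeta\sqrt M/r$ loads per unit time. A random order achieves this with one shard in memory.

The rates then depend on how large $r$ may be. In general, oscillation biases the average gradient at first order in $r$. With Lipschitz Hessians, reversal and small steps cancel the first-order part. A bias of order $Hr^2$ remains. It can have a fixed sign, and then no ordering cancels it.

## 5 Conclusion

We have determined the load complexity of plain gradient descent on heterogeneous shards in the three standard cases. In the regimes of Table 1, a one-shard buffer is as good as a buffer holding half of the data. With Lipschitz Hessians, scanning a random order in both directions with repeated steps improves the strongly convex and non-convex exponents to their optimal values.

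# Appendix

## A Notations and technical lemmas

### A.1 Notations

For a random vector $X$, write $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. A round of Shuttle has $N=2MK$ steps, so $P=N\eta$. We write $[t]$ for the shard used at step $t\in\{0,\dots,N-1\}$. Then $[N-1-t]=[t]$, and each position of $\pi$ receives total learning rate $P/M$.

Throughout this section, $g_1,\dots,g_M$ are vectors with $\sum_m g_m=0$ and $\sum_m\|g_m\|^2\le M\zeta^2$. The matrices $\tilde J_1,\dots,\tilde J_M$ satisfy $\sum_m\tilde J_m=0$. It follows that
$$\sum_m\|g_m\|\le M\zeta,\qquad \sum_{a<b}\|g_a-g_b\|^2\le M^2\zeta^2.$$

### A.2 Technical lemmas

The random transposition walk on $n$ elements has spectral gap $2/n$ (Diaconis and Shahshahani, 1981). Equivalently, for a uniform permutation $\pi$ and a vector-valued function $f$,

$$\mathbb E\|f-\mathbb Ef\|^2\le\frac1{2n}\sum_{a<b}\mathbb E\|f(\pi)-f(\pi^{ab})\|^2,\tag{3}$$

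where $\pi^{ab}$ is $\pi$ with positions $a$ and $b$ exchanged.

The first lemma extends the prefix-sum estimate used by Mishchenko et al. (2020) and Li and Lyu (2023) to matrix weights and fourth moments.

**Lemma 1.** *Let $Y=\sum_jB_jg_{\pi_j}$, where the matrices $B_j$ are fixed and $\|B_j\|\le\beta$. Then $|Y|_2^2\le2M\beta^2\zeta^2$ and $|Y|_4^2\le5M\beta^2\zeta^2$.*

*Proof.* Put $V=2M\beta^2\zeta^2$ and $Y^{ab}=Y(\pi^{ab})$. We have $Y-Y^{ab}=(B_a-B_b)(g_{\pi_a}-g_{\pi_b})$. Hence $\sum_{a<b}\|Y-Y^{ab}\|^2\le2MV$ for every $\pi$. Since $\mathbb EY=0$, inequality (3) gives $\mathbb E\|Y\|^2\le V$.

The pair $(Y,Y^{ab})$ is exchangeable, so
$$\mathbb E\big(\|Y\|^2-\|Y^{ab}\|^2\big)^2\le4\,\mathbb E\big[\|Y\|^2\|Y-Y^{ab}\|^2\big].$$
By (3), the variance of $\|Y\|^2$ is at most $4V^2$. Thus $\mathbb E\|Y\|^4\le5V^2$. ∎

**Lemma 2.** *Suppose $\|\tilde J_m\|\le L$. Let $Z=\sum_{i,j}\tilde J_{\pi_i}B_{ij}g_{\pi_j}$, where the matrices $B_{ij}$ are fixed and $\|B_{ij}\|\le\beta$. Then $|Z|_2\le8ML\beta\zeta$.*

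*Proof.* For $i\ne j$ we have $\mathbb E[\tilde J_{\pi_i}\mid\pi_j]=-\tilde J_{\pi_j}/(M-1)$. Therefore $\|\mathbb EZ\|\le2L\beta\sum_j\mathbb E\|g_{\pi_j}\|\le2ML\beta\zeta$.

Next, $Z(\pi)-Z(\pi^{ab})=T_1+T_2$, where
$$T_1=\sum_i\tilde J_{\pi_i}v_i,\qquad v_i=(B_{ia}-B_{ib})(g_{\pi_a}-g_{\pi_b}),$$
$$T_2=(\tilde J_{\pi_a}-\tilde J_{\pi_b})\sum_j(B_{aj}-B_{bj})\,g_{\pi^{ab}_j}.$$
Lemma 1 gives $\mathbb E\|T_2\|^2\le32ML^2\beta^2\zeta^2$.

For $T_1$, condition on $(\pi_a,\pi_b)$. The vectors $v_i$ are then fixed, with norms at most $v:=2\beta\|g_{\pi_a}-g_{\pi_b}\|$. At each of the other $M-2$ positions, $\tilde J_{\pi_i}$ has mean $-(\tilde J_{\pi_a}+\tilde J_{\pi_b})/(M-2)$. So the conditional mean of $T_1$ has norm at most $4Lv$.

Exchanging two of those positions changes $T_1$ by at most $4Lv$. By (3), the conditional variance is at most $4(M-2)L^2v^2$. Consequently,
$$\mathbb E\|T_1\|^2\le8ML^2\,\mathbb Ev^2=32ML^2\beta^2\,\mathbb E\|g_{\pi_a}-g_{\pi_b}\|^2.$$

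Applying (3) to $Z$ bounds its variance by $\frac1M(32+16)M^3L^2\beta^2\zeta^2$. Adding the squared mean gives $\mathbb E\|Z\|^2\le52(ML\beta\zeta)^2$. ∎

**Lemma 3 (Reversal).** *Let $A_t=\eta\sum_{k<t}\tilde J_{[k]}$. If $p_{t+1}=p_t-\eta(g_{[t]}+h_t)$ for $0\le t<N$, then*
$$\eta\sum_{t<N}\tilde J_{[t]}p_t=\frac{\eta^2}2\sum_{t<N}\tilde J_{[t]}g_{[t]}+\eta\sum_{t<N}A_{t+1}h_t.$$

*Proof.* Since $A_0=A_N=0$, summation by parts turns the left side into $\eta\sum_tA_{t+1}(g_{[t]}+h_t)$. Write
$$A_{t+1}=\tfrac12(A_t+A_{t+1})+\tfrac\eta2\tilde J_{[t]}.$$
The symmetry of the round gives $A_{N-t}=-A_t$. The substitution $t\mapsto N-1-t$ therefore negates $A_t+A_{t+1}$ and fixes $g_{[t]}$. Hence $\sum_t(A_t+A_{t+1})g_{[t]}=0$. ∎

## B Proofs of Theorem 1 and Corollary 1

### B.1 Strongly convex case

Set $g_m=\nabla F_m(x^*)$, $J_m=\nabla^2F_m(x^*)$, $J=\nabla^2F(x^*)$ and $\tilde J_m=J_m-J$. Then $\|\tilde J_m\|\le L$. Extend $[t]$ periodically.

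Each step is a $(1-\eta\mu)$-contraction. So for each $\pi$ there is a unique $N$-periodic trajectory $x^*+e_t$, and it satisfies
$$e_{t+1}=e_t-\eta(g_{[t]}+J_{[t]}e_t+r_t),\qquad\|r_t\|\le\tfrac H2\|e_t\|^2.$$
Let $\bar e$ be the average of $e_t$ over a period.

#### B.1.1 Bounding the drift

Let $p_t$ be the periodic solution of $p_{t+1}=p_t-\eta(g_{[t]}+Jp_t)$. Summing over a period gives $\sum_{t<N}p_t=0$.

Put $W=I-\eta J$. Because the $g_{[t]}$ sum to zero over a period,
$$p_t=\eta\sum_{k=0}^{N-1}(I-W^N)^{-1}(I-W^k)\,g_{[t-1-k]}.$$
The matrices in this sum do not depend on $\pi$. They have norm at most one, since $0\preceq W\prec I$. Thus $p_t$ has the form in Lemma 1 with $\beta=P/M$, and
$$\|p_t\|\le P\zeta\ \text{ for every }\pi,\qquad|p_t|_4^2\le5P^2\zeta^2/M.$$

For $t\le N$, let $Z_t=\eta\sum_{k<t}\tilde J_{[k]}p_k$. It has the form in Lemma 2 with $\beta=(P/M)^2$, so $|Z_t|_2\le8P^2L\zeta/M$.

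Likewise, $A_{t+1}Jp_t$ has that form with $\beta=L(P/M)^2$. Lemma 3 with $h_t=Jp_t$ then gives a sharper bound for the complete sum:
$$|Z_N|_2/P\le\tfrac12\eta L\zeta+8P^2L^2\zeta/M.$$

Together, these estimates yield
$$b:=\frac{|Z_N|_2}P+L\max_{t\le N}|Z_t|_2+H\max_t|p_t|_4^2\ \le\ \frac{16\hat H\zeta^2P^2}M+\frac{\eta L\zeta}2.\tag{4}$$

#### B.1.2 Finding the recursion for the remainder

Let $d_t=e_t-p_t$. One gradient step from $x^*+p_t$ differs from $x^*+p_{t+1}$ by
$$\eta\,\|\nabla F_{[t]}(x^*+p_t)-g_{[t]}-Jp_t\|\le\eta LP\zeta.$$
Hence $\|d_{t+1}\|\le(1-\eta\mu)\|d_t\|+\eta LP\zeta$. Periodicity gives $\|d_t\|\le\kappa P\zeta$ for every $\pi$.

Define
$$\delta=\max_t|d_t|_2,\qquad\theta=P(L^2+\kappa H\zeta)\le\mu/16,\qquad X=b+\theta\delta.$$
Since $\frac H2\|e_t\|^2\le H\|p_t\|^2+H\kappa P\zeta\|d_t\|$, we have
$$|r_t|_2\le\tfrac H2|e_t|_4^2\le X.\tag{5}$$

Subtracting the recursions for $e_t$ and $p_t$ gives
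$$d_t-d_0=-Z_t-\eta\sum_{k<t}(J_{[k]}d_k+r_k).\tag{6}$$
Therefore, for $t\le N$,
$$L|d_t-d_0|_2\le L|Z_t|_2+PL^2\delta+PLX\le2X.$$

Now take $t=N$ in (6), where the left side vanishes. The average of $d_k$ is $\bar e$, and $\sum_{k<N}\tilde J_{[k]}=0$. It follows that
$$J\bar e=-\frac{Z_N}P-\frac1N\sum_{k<N}\big(\tilde J_{[k]}(d_k-d_0)+r_k\big),$$
and so $|J\bar e|_2\le4X$.

Finally, $\delta\le|\bar e|_2+2\max_t|d_t-d_0|_2\le8X/\mu$. Thus $\theta\delta\le X/2$, which gives $X\le2b$.

#### B.1.3 Proof of the strongly convex case

By Assumption 2, Jensen's inequality and (5),
$$|\nabla F(x^*+\bar e)|_2\le|J\bar e|_2+\tfrac H2|\bar e|_4^2\le5X\le10b.$$
Strong convexity gives $\mathbb EF(x^*+\bar e)-F^*\le50b^2/\mu$.

We have $\|e_0\|\le2\kappa P\zeta\le\zeta/L$. By contraction,
$$\|\hat x-x^*-\bar e\|\le e^{-\mu P(R-1)}(D+\zeta/L).$$
Smoothness implies $F(x')-F^*\le2(F(x)-F^*)+L\|x'-x\|^2$ for all $x,x'$. Combining these bounds with (4), $\eta=P/(2MK)$ and $R\ge2$ proves the theorem.

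For the corollary, $K\ge1/(LP)$ makes the last error term at most the preceding one. Take
$$P=\min\Big\{\frac{\mu}{16(L^2+\kappa H\zeta)},\ \frac{a\,(\mu\varepsilon)^{1/4}\sqrt M}{\zeta\sqrt{\hat H}}\Big\},$$
where $a$ is a small absolute constant. Then $R=\tilde O(1/(\mu P))$ rounds suffice. ∎

### B.2 Non-convex case

Condition on the starting point $x$ of a round, and let $x+e_t$ be its iterates. Set
$$G=\nabla F(x),\quad g_m=\nabla F_m(x)-G,\quad J_m=\nabla^2F_m(x),\quad\tilde J_m=J_m-\nabla^2F(x).$$
Here $\|\tilde J_m\|\le2L$. Below, $C$ denotes absolute constants.

#### B.2.1 Bounding the drift

Define
$$p_t=-\eta\sum_{k<t}g_{[k]},\qquad q_t=-\eta\sum_{k<t}J_{[k]}p_k,\qquad d_t=e_t-p_t-q_t.$$
Lemma 1 and the triangle inequality give
$$|p_t|_4\le CP\zeta/\sqrt M,\qquad|q_t|_4\le CLP^2\zeta/\sqrt M.$$

Since $p_{N-t}=-p_t$, we have $p_N=0$ and $\sum_{t<N}p_t=0$. Lemma 3 with $h_t=0$ then gives $\|q_N\|\le\eta PL\zeta$.

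Taylor expansion from $x$ to $x+p_t+q_t$, followed by Assumption 1, yields
$$\nabla F_{[t]}(x+e_t)=G+g_{[t]}+J_{[t]}(p_t+q_t)+r_t+s_t,$$
where $|r_t|_2\le\frac H2|p_t+q_t|_4^2\le CHP^2\zeta^2/M$ and $\|s_t\|\le L\|d_t\|$. Therefore
$$d_t=-\eta\sum_{k<t}(G+J_{[k]}q_k+r_k+s_k).\tag{7}$$
Since $PL\le1/2$, this implies
$$\max_t|d_t|_2\le2P\Big(\|G\|+\frac{CL^2P^2\zeta}{\sqrt M}+\frac{CHP^2\zeta^2}M\Big).$$

It remains to control
$$\xi:=-\eta\sum_{t<N}J_{[t]}q_t=\eta^2\sum_{k<t<N}J_{[t]}J_{[k]}p_k.$$
The bound on $q_t$ gives $|\xi|_2\le CL^2P^3\zeta/\sqrt M$.

Its mean is smaller. Condition on the shards at the one or two positions used by steps $k$ and $t$. As $\sum_mg_m=0$, the conditional mean of $p_k$ has norm at most $2(P/M)(\|g_{[k]}\|+\|g_{[t]}\|)$. Hence $\|\mathbb E\xi\|\le4L^2P^3\zeta/M$.

#### B.2.2 Proof of the non-convex case

Use $e_N=q_N+d_N$ and (7) to write
$$e_N=-P(G+v)+(\xi-\mathbb E\xi),\qquad Pv=\eta\sum_{k<N}(r_k+s_k)-q_N-\mathbb E\xi.$$
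The preceding estimates and $PL\le1/12$ give
$$|v|_2\le\frac{\|G\|}6+C\Big(\eta L\zeta+\frac{\hat H\zeta^2P^2}M+\frac{L^3P^3\zeta}{\sqrt M}\Big).$$

By smoothness and $\|G\|\,|v|_2\le\frac14\|G\|^2+|v|_2^2$,
$$\begin{aligned}\mathbb EF(x+e_N)-F(x)&\le-P\|G\|^2+P\|G\|\,|v|_2+\tfrac{3L}2\big(P^2\|G\|^2+P^2|v|_2^2+|\xi|_2^2\big)\\&\le-\tfrac58P\|G\|^2+\tfrac98P|v|_2^2+\tfrac{3L}2|\xi|_2^2\\&\le-\tfrac P2\|G\|^2+CP\Big(\eta^2L^2\zeta^2+\frac{\hat H^2\zeta^4P^4}{M^2}+\frac{L^5\zeta^2P^5}M\Big).\end{aligned}$$
Summing over the rounds proves the theorem.

For the corollary, take $K=\lceil1/(LP)\rceil$, $R=\lceil4\Delta/(P\varepsilon^2)\rceil$ and
$$P=a\min\Big\{\frac1L,\ \frac1\zeta\sqrt{\frac{M\varepsilon}{\hat H}},\ \frac1L\Big(\frac{M\varepsilon^2}{\zeta^2}\Big)^{1/5}\Big\},$$
where $a$ is a small absolute constant. ∎

## C Proofs of Theorem 2

Write $x=(u,y)\in\mathbb R^M\times\mathbb R$. All our instances have the form
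$$F_m(u,y)=\Phi(u,y)-\zeta\Big(u_m-\frac1M\sum_ju_j\Big),\qquad\nabla_u\Phi=\lambda(u,y)\,u,\quad0\le\lambda\le L.\tag{8}$$
Then $F=\Phi$, and $\|\nabla F_m-\nabla F\|\le\zeta$ everywhere.

### C.1 Additional technical lemmas

**Lemma 4.** *Consider an instance (8) with $c\le M/2$. Let $0<r\le\zeta/(4L\sqrt M)$, $\gamma>0$ and $\ell\ge10\gamma/L$. Suppose that $y_{t_1}-y_{t_2}\ge\ell$ and that, for $t_1\le t<t_2$,*
$$\partial_y\Phi(x_t)\le\gamma,\qquad\text{and}\qquad\partial_y\Phi(x_t)\le-16\gamma\ \text{ whenever }\|u_t\|>r.$$
*Then at least $\zeta\sqrt M\,\ell/(128\gamma r)$ loads occur between these steps.*

*Proof.* Put $v=\zeta/(2\sqrt M)$, so that $Lr\le v/2$. Call step $t$ *calm* if $\|u_t\|\le r$. Among the given steps, let $W_0$ be the total learning rate of the calm ones and $W_1$ that of the others. The hypotheses give
$$\ell\le\gamma(W_0-16W_1).\tag{9}$$

*Phases.* Split the steps greedily into $n$ consecutive phases, each maximal subject to its buffers containing at most $3M/4$ shards in total. More than $M/4$ loads occur between the first steps of consecutive phases. So there are at least $(n-1)M/4$ loads.

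Fix a phase. Let $U$ be the set of shards absent throughout it, so $|U|\ge M/4$. Put $z_t=|U|^{-1/2}\sum_{m\in U}u_{t,m}$. Then $|z_t|\le\|u_t\|$. With $\lambda_t=\lambda(x_t)$,
$$z_{t+1}=(1-\eta_t\lambda_t)z_t+\eta_tf_t,\qquad f_t=\frac{\zeta}{\sqrt{|U|}}\Big(\sum_{m\in U}w_{t,m}-\frac{|U|}M\Big).$$
We have $f_t\le-v$ inside the phase, and $f_t\le4v$ at every step. Also $0\le\eta_t\lambda_t\le1$.

*Calm steps within a phase.* Inside the phase,
$$z_{t+1}\le\max\{z_t,-r\}-\eta_tv/2.$$
Once $z_t<-r$, this remains so for the rest of the phase. Between the first and last calm steps of the phase, $z_t$ therefore stays in $[-r,r]$ and decreases by at least $\eta_tv/2$ per step. Thus the calm steps of the phase, except the last one, have total learning rate at most $4r/v$.

*The last calm step of a phase.* Let this be step $t$, and suppose $\eta_t>4r/v$. Then $z_{t+1}\le r-\eta_tv\le-\frac34\eta_tv$.

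Suppose there is a next calm step $t'<t_2$, and put $W=\sum_{t<s<t'}\eta_s$. If $W\le\eta_t/16$, then $LW\le1/16$ and
$$z_{t'}\le-\tfrac34\eta_tv(1-LW)+4vW\le-\tfrac{29}{64}\eta_tv<-r.$$
This contradicts the calmness of $t'$, so $\eta_t<16W$. The steps counted in $W$ are not calm, and they are disjoint for different $t$. At most one calm step has no successor $t'$, and its learning rate is at most $1/L$.

*Conclusion.* Adding over the phases gives $W_0\le8nr/v+16W_1+1/L$. By (9) and $8r/v\le4/L$,
$$\ell/\gamma\le8(n-1)r/v+5/L.$$
Since $\ell/\gamma\ge10/L$, we get $n-1\ge v\ell/(16\gamma r)$. Multiplying by $M/4$ proves the lemma. ∎

We use two auxiliary functions.

**The coupling $\Theta$.** Let $\psi(u)=1-e^{-\|u\|^2/2}$ and $\Theta(u,y)=\psi(u)\sin y$. Then $\psi(u)\le\|u\|^2/2$. Also $\psi(u)\ge s^2/4$ whenever $\|u\|\ge s$ and $0\le s\le1$.

Along any unit-speed line, $\psi$ and its first three derivatives are at most $1.4$ in absolute value. By the product rule, the second and third derivatives of $\Theta$ have operator norm at most $1.4\cdot2^{3/2}<4$.

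**The ramp $\chi$.** Fix a smooth convex $\chi:\mathbb R\to\mathbb R$ that is constant on $(-\infty,\frac12]$ and satisfies $\chi(s)=s$ for $s\ge1$. Then $0\le\chi'\le1$ and $\chi(s)\ge\max\{s,0\}$. An absolute constant $C_1\ge1$ bounds the second and third derivatives of $\chi$, and of $x\mapsto\chi(\|x\|)$ in every dimension.

In each case below $r\to0$ as $\varepsilon\to0$. The condition on $r$ in Lemma 4 therefore holds for small $\varepsilon$.

### C.2 Strongly convex case

Let $h=\sqrt{2\varepsilon/\mu}$, and take $\varepsilon$ small enough that $D>4h$. Start at $(0,D)$. For scales $\rho\ge10^4h$ and $\tau\ge2\rho/\sqrt\kappa$, define
$$\Phi(u,y)=\frac L4\|u\|^2+\mu y^2-\frac{\mu\rho^2}4\,\Theta\Big(\frac u\tau,\frac y\rho\Big).$$
The Hessian of the last term lies between $\pm\operatorname{diag}(\frac L4I,\mu)$. So $\Phi$ is $\mu$-strongly convex and $L$-smooth, and it satisfies (8). Its minimizer is the origin.

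An $\varepsilon$-accurate output has $y\le h$, so some iterate does too. Let $t_2$ be the first such time. Let $t_1-1$ be the last earlier time with $y>4h$. We have
$$\partial_y\Phi=2\mu y-\frac{\mu\rho}4\cos(y/\rho)\,\psi(u/\tau).$$
This is at most $3\mu y$ for all $y\ge0$, so one step at most halves a positive $y$. Hence $y_{t_1}>2h$, and $y_t\in(h,4h]$ for $t_1\le t<t_2$.

Take $\ell=h$, $\gamma=8\mu h$ and $r=100\tau\sqrt{h/\rho}\le\tau$. On these steps $\cos(y/\rho)\ge\frac12$, so $\partial_y\Phi\le\gamma$. If also $\|u\|>r$, the subtracted term is at least $\mu\rho r^2/(32\tau^2)\ge17\gamma$. Finally, $\kappa\ge80$ gives $\ell\ge10\gamma/L$. Lemma 4 yields
$$S\ge\frac{\zeta\sqrt M}{1024\,\mu r}.$$

- For $H<\infty$, take $\rho=\tau=\mu/H$, which is admissible for small $\varepsilon$. The Hessian is $H$-Lipschitz, and $r=100\,(2\mu\varepsilon)^{1/4}/\sqrt H$.
- For $H=\infty$, take $\rho=10^4h$ and $\tau=2\rho/\sqrt\kappa$. Then $r=2\cdot10^4\sqrt{2\varepsilon/L}$.

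These choices give the two stated bounds. ∎

### C.3 General convex case

Let $\rho=D/5$, $\Lambda=\min\{L,H\rho\}/(2C_1)$ and $\gamma=\varepsilon/\rho$. Start at $(0,5\rho)$ and define
$$\Phi(x)=\Lambda\rho^2\chi(\|x\|/\rho)-(\Lambda\rho-\gamma)y.$$
This function is convex and satisfies Assumptions 1 and 2. It satisfies (8) with $\lambda\le2\Lambda\le L$.

For small $\varepsilon$ we have $\gamma<\Lambda\rho$, and then $\Phi$ has a minimizer $(0,y^*)$ with $0<y^*<\rho$. Moreover, $\Phi(x)\ge\gamma y$ and $\Phi(0,\rho)=\gamma\rho$. An $\varepsilon$-accurate output therefore has $y\le2\rho$.

Let $t_2$ be the first time with $y\le2\rho$. Let $t_1-1$ be the last earlier time with $y>4\rho$. For $y\ge\rho$,
$$\partial_y\Phi=\gamma-\Lambda\rho\,(1-y/\|x\|)\le\gamma.$$
For small $\varepsilon$ we have $10\gamma/L\le\rho$, so $y_{t_1}\ge3\rho$.

Take $\ell=\rho$ and $r=50\sqrt{\varepsilon/\Lambda}$, which is at most $\rho$ for small $\varepsilon$. If $2\rho\le y\le4\rho$ and $\|u\|>r$, then
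$$\Lambda\rho\Big(1-\frac y{\|x\|}\Big)\ge\Lambda\rho\Big(1-\Big(1+\frac{r^2}{16\rho^2}\Big)^{-1/2}\Big)\ge\frac{\Lambda r^2}{64\rho}\ge17\gamma.$$
Lemma 4 gives $S\ge\zeta\sqrt M\rho^2/(128\,\varepsilon r)$, which is the stated bound. ∎

### C.4 Non-convex case

Let $Y=\Delta/(4\varepsilon)$ and $r=\max\{10^4\varepsilon/L,\ 100\sqrt{\varepsilon/H}\}$. Start at the origin and define
$$\Phi(u,y)=\frac L4\|u\|^2+2\varepsilon Y\chi\Big(\frac yY+2\Big)-600\,\varepsilon r\,\Theta\Big(\frac ur,\frac yr\Big).$$
The second and third derivatives of the last term have norms at most $L/4$ and $H/4$. Those of the middle term tend to zero with $\varepsilon$. So Assumptions 1 and 2 hold for small $\varepsilon$, and (8) holds with $\lambda\ge L/4$. Also $\Phi\ge0$ and $\Phi(0)=\Delta$.

For $y\ge-Y$,
$$\partial_y\Phi=2\varepsilon-600\,\varepsilon\cos(y/r)\,\psi(u/r).$$
If such a point had $\|\nabla\Phi\|\le\varepsilon$, then $\|u\|\le4\varepsilon/L\le4\cdot10^{-4}r$. This would force $\partial_y\Phi>\varepsilon$, a contradiction. An $\varepsilon$-accurate output therefore has $y<-Y$, and so does some iterate.

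Consider the disjoint intervals $I_k=[-2\pi kr-r,\,-2\pi kr+r]$ for $k\ge1$. For small $\varepsilon$, at least $Y/(10r)$ of them lie in $[-Y,0)$. Each step changes $y$ by at most $602\varepsilon/L\le r/10$. So for each such $I_k$, the run contains consecutive steps that all start in $I_k$ and together decrease $y$ by at least $r$.

On $I_k$ we have $\cos(y/r)\ge\frac12$. Hence $\partial_y\Phi\le2\varepsilon$ there, and $\partial_y\Phi\le-73\varepsilon$ when $\|u\|>r$. Lemma 4 with $\gamma=2\varepsilon$ and $\ell=r$ gives at least $\zeta\sqrt M/(256\varepsilon)$ loads per interval. Different intervals use disjoint stretches of the run, so
$$S\ge\frac Y{10r}\cdot\frac{\zeta\sqrt M}{256\,\varepsilon}=\Omega\Big(\frac{\zeta\sqrt M\,\Delta}{\varepsilon^2r}\Big).$$
Substituting the value of $r$ proves both bounds. ∎

## D Related work and limitations

**Reversal and averaging.** The forward-backward order is due to Strang (1968), and Rajput et al. (2022) brought it to shuffled SGD. Childs et al. (2019) randomize the order in product formulas. Shaw and Whalley (2025) combine symmetric ordering with momentum. Nguyen et al. (2026) show that paired reversal cancels the leading order-dependent term of an epoch. Averaging the iterates to isolate the bias of reshuffling goes back to Gürbüzbalaban et al. (2021), and Agarwal et al. (2020) analyze repeated steps on independent batches. Our additions are Lemma 2 and the periodic-trajectory argument, which retain the factor $\sqrt M$ at second order.

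**Lower bounds.** Giving each component its own coordinates follows Rajput et al. (2022). Theorem 2 resembles the classical barrier that splitting with positive steps has order at most two (Sheng, 1989). That barrier concerns approximating a flow. It does not by itself exclude an adaptive schedule that only needs to approach a minimizer.

**Limitations.**

1. Like other lower bounds for shuffling, Theorem 2 fixes the optimizer to be (2). It does not cover momentum, variance reduction, or learning rates outside $(0,1/L]$. For example, accumulating gradients over a whole pass gives full gradient descent, which needs $O(M\kappa\log(1/\varepsilon))$ loads in the strongly convex case.
2. When $H\ll L^2/\zeta$, the leading terms of Corollary 1 and Theorem 2 agree in $M$ and $\varepsilon$ but differ by the factor $\sqrt{\hat H/H}$. In particular, the optimal rate for exact quadratics remains open.
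3. The results are worst-case statements for small $\varepsilon$. A shuffle buffer may still help on particular data or during the first few passes.
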